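# A SHORT PROOF OF THE FRITZ JOHN CONDITIONS FOR THE DISTRIBUTED CONTROL OF STEADY NAVIER-STOKES FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We give a short proof of the theorem of Abergel and Casas on optimality conditions for the control of the steady Navier-Stokes equations by body forces. As in their statement, the domain is bounded and Lipschitz, the controls range over a closed convex set, the cost measures the vorticity, and neither small data nor uniqueness of the state is assumed. We minimize one auxiliary functional, whose Euler equations directly provide multipliers of norm one. The weak continuity of the convection form then gives both the limit system and its nontriviality. The same argument treats control by the boundary heat flux, with nontriviality stated for the cost multiplier and the adjoint velocity.*

**Keywords.** Optimal control, Navier-Stokes equations, multistate systems, Fritz John conditions, metric approximations.

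## 1. INTRODUCTION

We consider the problem of reducing the vorticity of a steady viscous flow by means of body forces or of a heat flux through the boundary. One control may produce several flows, and the linearized equations may be singular at the optimum. Hence there is in general no control-to-state map to differentiate. The main theorem of Abergel and Casas [1, Theorem 2.2] states that conditions of Fritz John type nevertheless hold for the distributed problem, with any closed convex control set. Our purpose is to prove that theorem, in its full generality, by a simpler argument.

The proof in [1] turns the convecting velocity into a second control for a linear state equation. It needs a special extension of the boundary datum, a priori bounds, an identification of the limit of the approximate solutions, two sensitivity equations, an interpolation inequality, and a distinction between bounded and unbounded adjoint states. One can also penalize the equation quadratically, in the manner of McShane [11] and Lions [9]; see Haeser and Santos [6] for a concise finite-dimensional account. It then remains necessary to prove by compactness that the minimizers converge, and to rescale the multipliers.

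Another route is through a general multiplier rule. Gunzburger, Hou and Svobodny [5] used the rule of Ioffe and Tikhomirov [7] for a related flow problem, and a recent rule is that of Liu, Lü, Zhang and Zhang [10, Theorem 2.1]. Here one first checks, by Fredholm theory, that the linearized operator has closed range of finite codimension. The remaining work lies in the proof of the rule. This uses Lyusternik's theorem and separation in [7], and Ekeland's principle and a lemma on sets of finite codimension in [10].

Our proof needs none of these steps. We minimize the norm of the pair formed by a shifted cost excess and the residual of the equation, plus half the squared distance to the optimum. Strong convergence of the minimizers follows from one inequality, and the multipliers have norm one by construction. If their weak limit were zero, testing the adjoint equation with its own solution would show that the viscosity is zero.

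The ingredients are not new. The form of the functional comes from Mordukhovich's method of metric approximations [12]; see the finite-dimensional proof of the extremal principle in [13, Chapter 2]. The shift of the cost also appears in Clarke [3]. The same square root is used, together with Ekeland's principle, by Li and Yong [8] and in [10]. Our way of measuring the residual is that of the least-squares method of Bristeau *et al.* [2], and Rellich's theorem is already the source of nontriviality in [1]. What we add is the observation that a single property of the convection form, (2.7) below, lets the finite-dimensional scheme run directly on this problem. It takes the place of both Ekeland's principle and the codimension argument.

Section 2 contains the complete proof of the main theorem. Section 3 applies the method to the boundary control problem. There we obtain the optimality system of [1, Theorem 3.3], but we recover the particular nontriviality condition printed in that theorem only under an extra assumption; see Remark 2.

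We end with the notation. Throughout, $\Omega\subset\mathbb R^3$ is a bounded connected open set with Lipschitz boundary $\Gamma$ and outer normal $n$. The datum $\phi_\Gamma\in H^{1/2}(\Gamma)^3$ satisfies $\phi_\Gamma\cdot n=0$. We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)^3$ and $t^+=\max(t,0)$, and we put

$$Y_0=\{z\in H_0^1(\Omega)^3:\operatorname{div}z=0\},\qquad a(y,z)=\sum_{j=1}^3\int_\Omega\nabla y_j\cdot\nabla z_j\,dx .$$

By Poincaré's inequality, $Y_0$ is a Hilbert space with scalar product $a$ and norm $\|z\|=a(z,z)^{1/2}$. Besides elementary Hilbert space theory, Section 2 uses two classical results.

* *Rellich's theorem.* The embedding $H^1(\Omega)\subset L^4(\Omega)$ is compact.
* *De Rham's theorem* [4, Chapter I, Lemma 2.1]. An element of $H^{-1}(\Omega)^3$ vanishes on $Y_0$ if and only if it is the gradient of a function in $L^2(\Omega)$.

## 2. THE DISTRIBUTED CONTROL PROBLEM

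Let $U$ be a Hilbert space and let $K\subset U$ be nonempty, closed and convex. Let $\nu>0$, $N\ge0$, $f\in H^{-1}(\Omega)^3$ and $B\in\mathcal L(U,H^{-1}(\Omega)^3)$. A pair $(y,u)\in H^1(\Omega)^3\times K$ is called *feasible* if, for some $\pi\in L^2(\Omega)$,

$$\begin{cases}-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=f+Bu\ \text{ in }\Omega,\\ \operatorname{div}y=0\ \text{ in }\Omega,\qquad y=\phi_\Gamma\ \text{ on }\Gamma.\end{cases}\tag{2.1}$$

The control problem is

$$\text{(P1)}\qquad\text{minimize }\ J(y,u)=\frac12\int_\Omega|\nabla\times y|^2dx+\frac N2\|u\|_U^2\ \text{ over the feasible pairs.}$$

**THEOREM 2.1** (Abergel and Casas). *Let $(y_0,u_0)$ solve* (P1). *Then there are $\alpha\ge0$, $p_0\in H^1(\Omega)^3$ and $\pi_0,\lambda_0\in L^2(\Omega)$ such that*

$$\alpha+\|p_0\|_{H^1(\Omega)^3}>0,\tag{2.2}$$

$$\begin{cases}-\nu\Delta y_0+(y_0\cdot\nabla)y_0+\nabla\pi_0=f+Bu_0\ \text{ in }\Omega,\\ \operatorname{div}y_0=0\ \text{ in }\Omega,\qquad y_0=\phi_\Gamma\ \text{ on }\Gamma,\end{cases}\tag{2.3}$$

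$$\begin{cases}-\nu\Delta p_0-(y_0\cdot\nabla)p_0+(\nabla y_0)^Tp_0+\nabla\lambda_0=\alpha\nabla\times(\nabla\times y_0)\ \text{ in }\Omega,\\ \operatorname{div}p_0=0\ \text{ in }\Omega,\qquad p_0=0\ \text{ on }\Gamma,\end{cases}\tag{2.4}$$

$$(B^*p_0+\alpha Nu_0,\,u-u_0)_U\ge0\qquad\forall u\in K.\tag{2.5}$$

The qualified form follows as in [1]. Consider the homogeneous adjoint problem

$$-\nu\Delta p-(y_0\cdot\nabla)p+(\nabla y_0)^Tp+\nabla\lambda=0,\qquad p\in Y_0,\quad\lambda\in L^2(\Omega).\tag{2.6}$$

*Property C* of [5] requires that, for each solution with $p\ne0$, some $u\in K$ satisfy $(B^*p,u-u_0)_U<0$.

**COROLLARY 2.2.** *Under property C, Theorem 2.1 holds with $\alpha=1$.*

*Proof.* If $\alpha=0$, then $p_0$ is a nonzero solution of (2.6), and (2.5) contradicts property C. So $\alpha>0$, and we divide $(\alpha,p_0,\lambda_0)$ by $\alpha$. □

### 2.1. The problems $(\mathrm{P1}_\varepsilon)$

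Let

$$b(y,z,w)=\sum_{i,j=1}^3\int_\Omega y_i\,\partial_iz_j\,w_j\,dx .$$

This trilinear form is bounded on $H^1(\Omega)^3$ by Hölder's inequality. Moreover,

$$y^k\rightharpoonup y,\quad z^k\rightharpoonup z,\quad w^k\rightharpoonup w\ \text{ in }H^1(\Omega)^3\quad\Longrightarrow\quad b(y^k,z^k,w^k)\to b(y,z,w).\tag{2.7}$$

Indeed, $y_i^kw_j^k\to y_iw_j$ strongly in $L^2(\Omega)$ by Rellich's theorem, while $\partial_iz_j^k\rightharpoonup\partial_iz_j$ weakly in $L^2(\Omega)$.

Fix a solution $(y_0,u_0)$ of (P1) and put $J_0=J(y_0,u_0)$. For $y\in y_0+Y_0$ and $u\in U$, the Riesz theorem defines the *residual* $r(y,u)\in Y_0$ by

$$a(r(y,u),z)=\langle f+Bu,z\rangle-\nu a(y,z)-b(y,y,z)\qquad\forall z\in Y_0.\tag{2.8}$$

By de Rham's theorem, a pair in $(y_0+Y_0)\times K$ is feasible exactly when its residual vanishes. For $\varepsilon>0$ we set

$$d_\varepsilon(y,u)=\Big(\big[(J(y,u)-J_0+\varepsilon)^+\big]^2+\|r(y,u)\|^2\Big)^{1/2}$$

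and consider the following problem, which has no state equation:

$$(\mathrm{P1}_\varepsilon)\qquad\text{minimize }\ J_\varepsilon(y,u)=d_\varepsilon(y,u)+\tfrac12\|y-y_0\|^2+\tfrac12\|u-u_0\|_U^2\ \text{ over }(y_0+Y_0)\times K.$$

**PROPOSITION 2.3.** *Problem $(\mathrm{P1}_\varepsilon)$ has a solution $(y_\varepsilon,u_\varepsilon)$, and*

$$\|y_\varepsilon-y_0\|^2+\|u_\varepsilon-u_0\|_U^2\le2\varepsilon.\tag{2.9}$$

*Moreover, there are $\alpha_\varepsilon\ge0$ and $p_\varepsilon\in Y_0$ with $\alpha_\varepsilon^2+\|p_\varepsilon\|^2=1$ such that, for all $z\in Y_0$ and $u\in K$,*

$$\nu a(z,p_\varepsilon)+b(y_\varepsilon,z,p_\varepsilon)+b(z,y_\varepsilon,p_\varepsilon)=\alpha_\varepsilon(\nabla\times y_\varepsilon,\nabla\times z)+a(y_\varepsilon-y_0,z),\tag{2.10}$$

$$(B^*p_\varepsilon+\alpha_\varepsilon Nu_\varepsilon+u_\varepsilon-u_0,\,u-u_\varepsilon)_U\ge0.\tag{2.11}$$

*Proof.* The functional $J$ is convex and continuous, and $r$ preserves weak convergence of sequences by (2.7). Hence the nonnegative functions $(J-J_0+\varepsilon)^+$ and $\|r\|$ are weakly sequentially lower semicontinuous, and so is $J_\varepsilon$. Being coercive, $J_\varepsilon$ attains its minimum on the closed convex set $(y_0+Y_0)\times K$. The inequality $J_\varepsilon(y_\varepsilon,u_\varepsilon)\le J_\varepsilon(y_0,u_0)=\varepsilon$ gives (2.9).

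The number $\delta=d_\varepsilon(y_\varepsilon,u_\varepsilon)$ is positive. Indeed, either $r(y_\varepsilon,u_\varepsilon)\ne0$, or the pair is feasible and $J(y_\varepsilon,u_\varepsilon)-J_0+\varepsilon\ge\varepsilon$. We may therefore define

$$\alpha_\varepsilon=\frac{(J(y_\varepsilon,u_\varepsilon)-J_0+\varepsilon)^+}{\delta},\qquad p_\varepsilon=\frac{r(y_\varepsilon,u_\varepsilon)}{\delta},$$

and then $\alpha_\varepsilon^2+\|p_\varepsilon\|^2=1$.

The maps $J$ and $r$ are continuous polynomials of degree two, and $t\mapsto(t^+)^2$ has derivative $2t^+$. Thus $d_\varepsilon$ is differentiable at $(y_\varepsilon,u_\varepsilon)$, with derivative $\alpha_\varepsilon J'+a(r',p_\varepsilon)$. By (2.8),

$$\begin{aligned}J_\varepsilon'(y_\varepsilon,u_\varepsilon)(z,v)={}&\alpha_\varepsilon(\nabla\times y_\varepsilon,\nabla\times z)-\nu a(z,p_\varepsilon)-b(y_\varepsilon,z,p_\varepsilon)-b(z,y_\varepsilon,p_\varepsilon)\\&+a(y_\varepsilon-y_0,z)+(B^*p_\varepsilon+\alpha_\varepsilon Nu_\varepsilon+u_\varepsilon-u_0,\,v)_U .\end{aligned}$$

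By minimality and the convexity of $K$, this is nonnegative for all $z\in Y_0$ and $v\in K-u_\varepsilon$. The directions $(\pm z,0)$ give (2.10), and the directions $(0,u-u_\varepsilon)$ give (2.11). □

### 2.2. Proof of Theorem 2.1

By (2.9), $y_\varepsilon\to y_0$ and $u_\varepsilon\to u_0$ strongly. Along some sequence $\varepsilon\to0$ we also have $\alpha_\varepsilon\to\alpha\ge0$ and $p_\varepsilon\rightharpoonup p_0$ in $Y_0$. The limit of (2.11) is (2.5). By (2.7), the limit of (2.10) is

$$\nu a(z,p_0)+b(y_0,z,p_0)+b(z,y_0,p_0)=\alpha(\nabla\times y_0,\nabla\times z)\qquad\forall z\in Y_0.\tag{2.12}$$

Since $\operatorname{div}y_0=0$ and $z$ has zero trace, $b(y_0,z,p_0)=-b(y_0,p_0,z)$. Also $b(z,y_0,p_0)=\langle(\nabla y_0)^Tp_0,z\rangle$. So de Rham's theorem turns (2.12) into (2.4). System (2.3) holds because $(y_0,u_0)$ is feasible.

Finally, take $z=p_\varepsilon$ in (2.10):

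$$\nu(1-\alpha_\varepsilon^2)=\alpha_\varepsilon(\nabla\times y_\varepsilon,\nabla\times p_\varepsilon)+a(y_\varepsilon-y_0,p_\varepsilon)-b(y_\varepsilon,p_\varepsilon,p_\varepsilon)-b(p_\varepsilon,y_\varepsilon,p_\varepsilon).$$

If $\alpha=0$ and $p_0=0$, the left side tends to $\nu>0$. Each term on the right tends to zero, by $\|p_\varepsilon\|\le1$, (2.9) and (2.7). This contradiction proves (2.2). □

*Remark 1.* Optimality was used only to show that $\delta>0$, at a point within distance $\sqrt{2\varepsilon}$ of $(y_0,u_0)$. Hence the theorem also holds for local solutions in the norm of $H^1(\Omega)^3\times U$. The condition $\phi_\Gamma\cdot n=0$ was not used in this section.

## 3. THE BOUNDARY CONTROL PROBLEM

Let $\Gamma$ be the disjoint union of two sets $\Gamma_0$, $\Gamma_1$ of positive surface measure. Let $\kappa>0$, $\beta\in L^\infty(\Omega)^3$, $g\in L^{6/5}(\Omega)$ and $h\in H^{1/2}(\Gamma_0)$. We keep $\nu$, $f$, $N$, $K$ and $J$ as above, now with $U=L^2(\Gamma_1)$. The velocity $y$ and the temperature $\tau$ satisfy

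$$\begin{cases}-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=f+\beta\tau,\qquad\operatorname{div}y=0\ \text{ in }\Omega,\\ -\kappa\Delta\tau+y\cdot\nabla\tau=g\ \text{ in }\Omega,\\ y=\phi_\Gamma\text{ on }\Gamma,\qquad\tau=h\text{ on }\Gamma_0,\qquad\partial_n\tau=u\text{ on }\Gamma_1.\end{cases}\tag{3.1}$$

We understand this system in the variational sense of [1, (3.3)], recalled in Section 3.1. In particular, $\partial_n$ denotes the conormal derivative $\kappa\,n\cdot\nabla$. Problem (P2) is to minimize $J(y,u)$ over the triples $(y,\tau,u)\in H^1(\Omega)^3\times H^1(\Omega)\times K$ that satisfy (3.1) for some $\pi\in L^2(\Omega)$.

**THEOREM 3.1.** *Let $(y_0,\tau_0,u_0)$ solve* (P2). *Then there are $\alpha\ge0$, $p_0\in Y_0$, $q_0\in H^1(\Omega)$ and $\lambda_0\in L^2(\Omega)$ such that*

$$\alpha+\|p_0\|>0,\tag{3.2}$$

$$\begin{cases}-\nu\Delta p_0-(y_0\cdot\nabla)p_0+(\nabla y_0)^Tp_0+\nabla\lambda_0=\tau_0\nabla q_0+\alpha\nabla\times(\nabla\times y_0)\ \text{ in }\Omega,\\ -\kappa\Delta q_0-y_0\cdot\nabla q_0=\beta\cdot p_0\ \text{ in }\Omega,\\ q_0=0\text{ on }\Gamma_0,\qquad\partial_nq_0=0\text{ on }\Gamma_1,\end{cases}\tag{3.3}$$

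$$\int_{\Gamma_1}(q_0+\alpha Nu_0)(u-u_0)\,d\sigma\ge0\qquad\forall u\in K.\tag{3.4}$$

*If, in addition,* (2.6) *has no solution with $p\ne0$ and $\beta\cdot p=0$ a.e., then $\alpha+\|q_0\|_{H^1(\Omega)}>0$.*

*Remark 2.* In [1, Theorem 3.3] the last inequality is stated without the additional assumption. The limit process there yields (3.2), and the proof ends by asserting that the adjoint system excludes $\alpha=0$, $q_0=0$. For these values, however, (3.3) says precisely that $p_0$ solves (2.6) and $\beta\cdot p_0=0$. We see nothing in the hypotheses, which allow $\beta=0$, that rules this out. We neither prove nor disprove the unconditional inequality.

### 3.1. The problems $(\mathrm{P2}_\varepsilon)$

Let $T=\{\zeta\in H^1(\Omega):\zeta=0\text{ on }\Gamma_0\}$ and

$$a_0(\tau,\zeta)=\int_\Omega\nabla\tau\cdot\nabla\zeta\,dx,\qquad b_0(y,\tau,\zeta)=\int_\Omega(y\cdot\nabla\tau)\,\zeta\,dx .$$

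Since $\Gamma_0$ has positive measure, $T$ is a Hilbert space for $a_0$; we denote its norm by $\|\cdot\|_T$. The form $b_0$ has property (2.7), with the same proof. Green's formula gives

$$b_0(y,\tau,\zeta)=-b_0(y,\zeta,\tau)\qquad\text{if }\operatorname{div}y=0\text{ in }\Omega\text{ and }y\cdot n=0\text{ on }\Gamma.\tag{3.5}$$

For $(y,\tau,u)\in X=(y_0+Y_0)\times(\tau_0+T)\times K$, define the residuals $r\in Y_0$ and $s\in T$ by

$$\begin{aligned}a(r,z)&=\langle f,z\rangle+(\beta\tau,z)-\nu a(y,z)-b(y,y,z)&&\forall z\in Y_0,\\ a_0(s,\zeta)&=\int_\Omega g\zeta\,dx+\int_{\Gamma_1}u\zeta\,d\sigma-\kappa a_0(\tau,\zeta)-b_0(y,\tau,\zeta)&&\forall\zeta\in T.\end{aligned}$$

The variational form of (3.1) is $r=0$, $s=0$. With $J_0=J(y_0,u_0)$, put

$$d_\varepsilon=\Big(\big[(J-J_0+\varepsilon)^+\big]^2+\|r\|^2+\|s\|_T^2\Big)^{1/2}$$

and consider

$$(\mathrm{P2}_\varepsilon)\qquad\text{minimize }\ d_\varepsilon+\tfrac12\big(\|y-y_0\|^2+\|\tau-\tau_0\|_T^2+\|u-u_0\|_U^2\big)\ \text{ over }X.$$

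**PROPOSITION 3.2.** *Problem $(\mathrm{P2}_\varepsilon)$ has a solution $(y_\varepsilon,\tau_\varepsilon,u_\varepsilon)$, which lies within distance $\sqrt{2\varepsilon}$ of $(y_0,\tau_0,u_0)$. There are $\alpha_\varepsilon\ge0$, $p_\varepsilon\in Y_0$ and $q_\varepsilon\in T$ with $\alpha_\varepsilon^2+\|p_\varepsilon\|^2+\|q_\varepsilon\|_T^2=1$ such that, for all $z\in Y_0$, $\zeta\in T$ and $u\in K$,*

$$\begin{aligned}\nu a(z,p_\varepsilon)+b(y_\varepsilon,z,p_\varepsilon)&+b(z,y_\varepsilon,p_\varepsilon)+b_0(z,\tau_\varepsilon,q_\varepsilon)\\&=\alpha_\varepsilon(\nabla\times y_\varepsilon,\nabla\times z)+a(y_\varepsilon-y_0,z),\end{aligned}\tag{3.6}$$

$$\kappa a_0(\zeta,q_\varepsilon)+b_0(y_\varepsilon,\zeta,q_\varepsilon)=(\beta\zeta,p_\varepsilon)+a_0(\tau_\varepsilon-\tau_0,\zeta),\tag{3.7}$$

$$\int_{\Gamma_1}(q_\varepsilon+\alpha_\varepsilon Nu_\varepsilon+u_\varepsilon-u_0)(u-u_\varepsilon)\,d\sigma\ge0.\tag{3.8}$$

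*Proof.* Both residuals are continuous polynomials that preserve weak convergence of sequences. As in Proposition 2.3, the functional is therefore weakly sequentially lower semicontinuous and coercive, and a minimizer exists. Comparison with the value $\varepsilon$ at $(y_0,\tau_0,u_0)$ gives the bound on the distance.

At the minimizer $d_\varepsilon>0$, because $r=0$ and $s=0$ imply $J\ge J_0$. Let $(\alpha_\varepsilon,p_\varepsilon,q_\varepsilon)$ be the value of $\big((J-J_0+\varepsilon)^+,r,s\big)/d_\varepsilon$ at that point. There,

$$d_\varepsilon'=\alpha_\varepsilon J'+a(r',p_\varepsilon)+a_0(s',q_\varepsilon).$$

The first-order conditions in $y$, $\tau$ and $u$ are then (3.6), (3.7) and (3.8), respectively. □

### 3.2. Proof of Theorem 3.1

Along a sequence $\varepsilon\to0$ we have $\alpha_\varepsilon\to\alpha\ge0$, $p_\varepsilon\rightharpoonup p_0$ in $Y_0$ and $q_\varepsilon\rightharpoonup q_0$ in $T$. The traces of $q_\varepsilon$ converge weakly in $L^2(\Gamma_1)$, so (3.8) gives (3.4). By the weak continuity of $b$ and $b_0$, (3.6) and (3.7) give

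$$\begin{aligned}\nu a(z,p_0)+b(y_0,z,p_0)+b(z,y_0,p_0)+b_0(z,\tau_0,q_0)&=\alpha(\nabla\times y_0,\nabla\times z)&&\forall z\in Y_0,\\ \kappa a_0(\zeta,q_0)+b_0(y_0,\zeta,q_0)&=(\beta\zeta,p_0)&&\forall\zeta\in T.\end{aligned}\tag{3.9}$$

By (3.5), $b_0(z,\tau_0,q_0)=-\langle\tau_0\nabla q_0,z\rangle$ and $b_0(y_0,\zeta,q_0)=-b_0(y_0,q_0,\zeta)$. The terms in $b$ are rewritten as in Section 2.2. Thus (3.9) is the variational form of (3.3), and de Rham's theorem supplies $\lambda_0$.

Suppose that $\alpha=0$ and $p_0=0$. Taking $\zeta=q_0$ in (3.9) and using (3.5), we get $q_0=0$. Now take $z=p_\varepsilon$ in (3.6) and $\zeta=q_\varepsilon$ in (3.7). The trilinear terms tend to zero by weak continuity, and $(\beta q_\varepsilon,p_\varepsilon)\to0$ by Rellich's theorem. The other terms on the right tend to zero because $\alpha_\varepsilon$, $\|y_\varepsilon-y_0\|$ and $\|\tau_\varepsilon-\tau_0\|_T$ do. Hence $\|p_\varepsilon\|\to0$ and $\|q_\varepsilon\|_T\to0$, contrary to the normalization. This proves (3.2).

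Lastly, if $\alpha=0$ and $q_0=0$, then by (3.2) and (3.3) the field $p_0$ is a nonzero solution of (2.6) with $\beta\cdot p_0=0$. This proves the final assertion. □
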